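# The Error Exponent of a Team of Pursuit Automata

Claude

*Autonomous unpublished manuscript*

*Abstract* — **A team of learning automata using the pursuit algorithm in a cooperative game is considered. For every value of the learning parameter λ, the team is shown to settle almost surely on one tuple of actions, even when several tuples are optimal. The probability of settling on a wrong tuple is exp(−(I+o(1))/λ), and I is identified for every noisy game as the value of a deterministic control problem. For N automata with r actions each, a uniform start and a unique optimum, I is at most a constant multiple of r^(−N), however favorable the game. For the task of learning N minterm coefficients of a Boolean function, I has the exact order 1/(N·2^N).**

## I. Introduction

In associative learning, a system must discover from noisy rewards which output belongs to each input. When the association is a Boolean function, one automaton can be assigned to each minterm. The automata then play a cooperative game with a common payoff. Mukhopadhyay and Thathachar [1] proposed this model and extended the pursuit algorithm of [2] to it. Their main theorem asserts ε-optimality: if the optimal tuple of actions is unique, the team finds it with probability close to one when the learning parameter λ is small.

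Much of the later theory concerns one automaton. Rajaraman and Sastry [3] gave finite-time bounds. Martin and Tilak [4] found a gap in the customary proofs and established convergence with a decreasing parameter. Zhang *et al.* proved ε-optimality of an absorbing variant [5] and analyzed the discretized variant in finite time [6]. A decentralized algorithm for games appears in [7]. For related bandit algorithms, Wang, Tzeng and Proutiere [8] obtained large deviation upper bounds at a fixed sampling budget. Zhou, Li and Wang [9] found asymptotic probabilities of wrong convergence for a regularized greedy rule.

For a team, the work on pursuit has two limitations. First, it gives sufficient conditions on λ and does not determine the error probability. Second, the argument of [1] needs a unique optimum. This matters because a team that alternates between two optimal tuples also plays mixtures of their components, which may be poor.

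This paper removes both limitations. The difficulty peculiar to a team is that the rate at which the optimum is sampled depends on which wrong tuples are being pursued. The error exponent therefore involves an optimization over whole histories. In the Boolean task, a history that passes through very poor tuples has an exponentially smaller cost than one that heads directly for the second best tuple.

## II. Learning Automata Models

There are $N$ automata, and the $n$th has $r_n\ge2$ actions. Let $\mathcal A$ be the set of tuples $a=(a_1,\dots,a_N)$. A play of $a$ earns payoff 1 with probability $d_a$ and payoff 0 otherwise, independently of the past.

We assume that $0<d_a<1$ and that the $d_a$ are not all equal. Let $d^*>d'$ be their two largest distinct values, and let $M=\{a:d_a=d^*\}$ be the set of optimal tuples.

In the *Boolean task* of [1], each automaton chooses the coefficient, 0 or 1, of one minterm. One of the $N$ corresponding input patterns is presented uniformly at random. The reward probability is $d_+$ for a correct output and $d_-$ for an incorrect one, where $0<d_-<d_+<1$. If $|a|$ denotes the number of wrong coefficients in $a$, then

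$$d_a=d_+-(d_+-d_-)\,|a|/N. \tag{1}$$

We write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}(x,d)$ for its value on Bernoulli laws. For $x,d\in(0,1)$, put

$$\kappa(x,d)=1-e^{-\mathrm{kl}(x,d)},\qquad \theta(x,d)=\ln\frac{x(1-d)}{d(1-x)},\qquad \kappa_0=\kappa(d',d^*).$$

Direct calculation shows that, with $\theta=\theta(x,d)$,

$$d\,e^{\theta(1-x)}+(1-d)e^{-\theta x}=1-\kappa(x,d). \tag{2}$$

## III. Pursuit Algorithm for a Team and Its Error Exponent

The notation is as follows.

1. $p^n(k)$ is the action probability vector of automaton $n$ at instant $k$. The vectors $p^n(0)$ are positive and do not depend on λ.
2. The tuple $a(k)$ played at $k$ has law $\pi_a(k)=\prod_n p^n_{a_n}(k)$, and its payoff is $B(k)$. We put $\pi_M=\sum_{m\in M}\pi_m$.
3. $Z_a(k)$ and $R_a(k)$ count the plays and rewards of $a$ before $k$.
4. The estimate $\hat d_a(k)$ is $R_a(k)/Z_a(k)$. It has any fixed value in $[0,1]$ until $a$ is played.
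5. The *leader* $H(k)$ is a tuple with the largest estimate. Ties are broken by any rule that depends on the past plays and is common to the team.

### A. Algorithm

With $0<\lambda<1$ and $e_i$ denoting a unit vector,

$$p^n(k+1)=p^n(k)+\lambda\,[e_{H_n(k)}-p^n(k)]. \tag{3}$$

This is the algorithm of [1], where ties are left unspecified.

### B. The Control Problem

Time is measured as $t=\lambda k$. A *path* is a pair of measurable functions $(u,\nu)$ on $[0,\infty)$. Here $u(t)$ is a probability vector on $\mathcal A$, giving the frequencies of the leaders. The vector $\nu(t)$ is a probability vector on $\mathcal A\times\{0,1\}$, giving the frequencies of plays and payoffs. Define

$$z_a(t)=\int_0^t(\nu_{a0}+\nu_{a1}),\qquad s_a(t)=\int_0^t\nu_{a1},$$

$$\dot q^n_i=\sum_{a:a_n=i}u_a-q^n_i,\qquad q^n(0)=p^n(0),$$

$$\mu_a=\prod_nq^n_{a_n},\qquad \mu_{a1}=\mu_ad_a,\qquad \mu_{a0}=\mu_a(1-d_a).$$

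A tuple $a$ is *on top* at $t$ if $s_a(t)z_c(t)\ge s_c(t)z_a(t)$ for all $c$. A path is *admissible* if, for almost every $t$, the vector $u(t)$ is supported on tuples that are on top. An admissible path is *misleading* if $z_m(\infty)<\infty$ for all $m\in M$.

The cost of a path and the *error exponent* are

$$J=\int_0^\infty \mathrm{KL}\big(\nu(t)\,\|\,\mu(t)\big)\,dt,\qquad I=\inf\{J:\text{the path is misleading}\}, \tag{4}$$

where $\mu(t)$ stands for the vector $(\mu_{a\beta}(t))$.

### C. Theorem 1

*In every environment of Section II, the following statements hold.*

1. *For each $\lambda\in(0,1)$, the leader is almost surely eventually constant. If $H(\infty)$ is its final value, then $p^n(k)\to e_{H_n(\infty)}$ for every $n$.*

2. *The probability of wrong convergence, $W(\lambda)=\Pr[H(\infty)\notin M]$, satisfies*

$$\lim_{\lambda\to0}\lambda\ln W(\lambda)=-I,\qquad\text{and}\qquad \frac{\kappa_0\,\pi_M(0)}{N}\le I<\infty. \tag{5}$$

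3. *Let $\lambda^*(\delta)$ be the largest number in $(0,1]$ such that $W(\lambda)\le\delta$ for all $\lambda<\lambda^*(\delta)$. Then $\lambda^*(\delta)\ln(1/\delta)\to I$ as $\delta\to0$.*

### D. Proof

See the Appendix.

### E. Comment

Suppose that $M=\{m\}$ and $W(\lambda)<\delta$. By part 1, for each $\varepsilon>0$ there is a $K_0$ such that, with probability greater than $1-\delta$, we have $p^n_{m_n}(k)>1-\varepsilon$ for all $n$ and all $k>K_0$. This is the conclusion of [1], and part 3 gives the best possible threshold in it to first order. Lemma 3 gives the same conclusion when reward probabilities 0 and 1 are allowed.

The exponent depends on neither the tie rule nor the initial estimates.

## IV. High Dimensional Problems

With a uniform start and a unique optimum, the lower bound in (5) is inversely proportional to the number of tuples. One might expect far better behavior in a game such as (1), where each automaton has a best action regardless of the others. The next theorem rules this out.

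### A. Theorem 2

*Let $N\ge2$ automata have $r$ actions each and start from uniform probabilities. Put $A_r=r^2-r+1$. In every environment with a unique optimal tuple,*

$$\frac{\kappa_0}{N\,r^N}\ \le\ I\ \le\ \frac{A_r}{r^N-A_r}\left(r\,\kappa_0^{1/r}+\frac1{N-1}\right). \tag{6}$$

### B. Theorem 3

*For the Boolean task with a uniform start, there are positive constants $C_1,C_2$, depending only on $d_+$ and $d_-$, such that for all $N$,*

$$\frac{C_1}{N\,2^N}\le I\le\frac{C_2}{N\,2^N}.$$

Both theorems are proved in the Appendix.

### C. Comment

In the Boolean task, consider a misleading path whose leader is always the same second best tuple $b$. Then $\mu_m=\frac12e^{-t}(1-\frac12e^{-t})^{N-1}$. By Lemmas 5 and 7, the cost is at least $\kappa_0(1-2^{-N})/N$, which is of order $N^{-3}$.

Theorem 3 shows that much cheaper paths exist. In the one constructed below, $b$ shares the lead with the *worst* tuple, whose estimate is too high. That tuple is rarely played, so the overestimate costs little to maintain. Its share of the lead keeps the team away from the optimum while one automaton becomes committed to a wrong action.

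## V. Numerical Results

For six inputs, [1] divides the 64 automata into groups that learn separately. The probability that some group errs has the same exponent as the probability for one group. The table evaluates our bounds for $d_+=0.9$ and $d_-=0.1$. No simulation is involved.

| Groups × automata | Lower bound on $I$ | Upper bound on $I$ |
|---|---|---|
| 64 × 1 | 0.41 | 0.47 |
| 16 × 4 | 0.0022 | 0.034 |
| 1 × 64 | $7\times10^{-25}$ | $1.7\times10^{-20}$ |

The lower bounds come from (5). The first two upper bounds come from Lemma 7 with a constant second best leader, and the last comes from (6). Thus the division into groups, introduced in [1] to reduce storage and computation, also increases the error exponent enormously.

## VI. Conclusion

The ε-optimality theorem for pursuit teams has been strengthened to almost sure convergence with an exact error exponent, without a unique optimum. For general games the exponent is given by a control problem, and we have no closed form for it. For the Boolean task its order in the team size has been determined. Theorems 2 and 3 concern the limit $\lambda\to0$ taken at fixed $N$.

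## Appendix

Lemmas 1 and 2 show that the leader settles. Lemmas 3 and 4 bound $W$ from above, and Lemmas 5 and 6 bound it from below. Lemma 7 is used to evaluate $I$.

Several standard devices are used. Exponential martingales and changes of measure come from large deviation theory [10]. Lemma 1 imitates Tanaka's formula for local time, and Lemma 6 uses the chattering approximation of control theory. Lemma 3 combines the geometric lower bound on action probabilities [1], [3] with an exponential moment, as in [4].

Let $\mathcal F_k$ be generated by the plays before $k$. We let the $i$th play of $a$ receive the payoff $X_{a,i}$, where these are independent Bernoulli$(d_a)$ variables. The mean of the first $i$ of them is $\bar X_{a,i}$. We write $\Delta Y(l)=Y(l+1)-Y(l)$. The constant $C$ may change from line to line, and in Lemmas 1 and 2 it may depend on λ.

Every estimate converges almost surely, since it either freezes or obeys the strong law. If $H(k)=b$, then $\pi_b(k+1)\ge\lambda^N$. By the conditional Borel–Cantelli lemma, a tuple that leads infinitely often is played infinitely often. Hence, almost surely,

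$$b\text{ leads infinitely often}\ \Longrightarrow\ d_b=\lim_k\hat d_b(k)=\max_c\lim_k\hat d_c(k). \tag{7}$$

Call the play at $k$ *stray* if $a(k)\ne H(k)$. Let $\sigma(j)\le\infty$ be the first instant at which two different tuples have counts at least $j$. Let $S(j)$ be the number of stray plays before $\sigma(j)$.

**Lemma 1:** $ES(j)\le C\sqrt j$ for all $j\ge1$.

*Proof:* Fix $b\ne c$. Put $Y=\hat d_b-\hat d_c$ and $Z=\min(Z_b,Z_c)$, and let $\tau$ be the first instant with $Z\ge j$. If $a$ is played at $l$ and $Z_a(l)=i\ge1$, then

$$\Delta\hat d_a(l)=\frac{B(l)-d_a}{i+1}+\frac{d_a-\bar X_{a,i}}{i+1}. \tag{8}$$

The first terms are martingale differences, and each $i$ occurs at most once for each tuple. So, for $\mathcal F_l$-measurable $g_l$ with $|g_l|\le1$ and any integer $K$,

$$E\Big|\sum_{\tau\le l<K}g_l\,\Delta Y(l)\Big|\le2\Big(\sum_{i\ge j}i^{-2}\Big)^{1/2}+2\sum_{i\ge j}i^{-3/2}\le\frac C{\sqrt j}.$$

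Let $f(y)=(y^2+j^{-2})^{1/2}$ and

$$L_l=f(Y(l+1))-f(Y(l))-f'(Y(l))\,\Delta Y(l).$$

The function $f$ is convex and $|f'|\le1$. Thus $L_l\ge0$, and the preceding bound, applied with $g_l=1$ and with $g_l=f'(Y(l))$, gives

$$E\sum_{l\ge\tau}L_l\le C/\sqrt j. \tag{9}$$

Suppose that $H(k)=b$, $H(k+1)=c$ and $j\le Z(k)<2j$. Put $l=k+2$. We have $Y(k)\ge0\ge Y(k+1)$, and the steps of $Y$ after $\tau$ have size at most $1/j$. Hence $Y(l)$ and $Y(l+1)$ lie in $[-3/j,3/j]$, where $f''\ge j/32$.

Both $\pi_b(l)$ and $\pi_c(l)$ are at least $\gamma=(\lambda(1-\lambda))^N$, and one of the two counts is at most $2j+1$. Therefore

$$E[L_l\mid\mathcal F_l]\ge\frac j{64}\cdot\frac{\gamma\min_ad_a(1-d_a)}{(2j+2)^2}\ge\frac1{Cj}.$$

By (9), the expected number of such $k$ is at most $C\sqrt j$.

Next consider switches from $b$ to $c$ with $Z(k)=0$. At most two of them have $Z(k+2)>0$. For each of the others, an unplayed member of $\{b,c\}$ is played at $k+2$ with conditional probability at least $\gamma$. Their expected number is therefore at most $2/\gamma$.

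Before $\sigma(j)$, every pair has $Z<j$. Summing over pairs and dyadic ranges shows that the expected number of switches before $\sigma(j)$ is at most $C\sqrt j$.

Finally, if $H(k-i)=\dots=H(k)$, the play at $k$ is stray with conditional probability at most $N(1-\lambda)^i$. These probabilities sum to at most $N/\lambda$ over each run of one leader. The lemma follows. ∎

**Lemma 2:** Almost surely, the leader changes only finitely often.

*Proof:* Doob's inequality for the reversed martingale $\bar X_{a,i}$ gives

$$\Pr\Big[\sup_{i\ge j}|\bar X_{a,i}-d_a|>x\Big]\le\frac1{4jx^2}. \tag{10}$$

Let $j$ run through the powers of 2. For an integer $K\ge2$, let $G_j$ be the event that, for all $a$,

$$\bar X_{a,j}\le d_a-2/\sqrt j\qquad\text{and}\qquad\inf_{i\ge Kj}\bar X_{a,i}\ge d_a-1/\sqrt j.$$

By the central limit theorem, the probability of the first set of conditions has a positive limit. By (10), the second set fails with probability at most $|\mathcal A|/(4K)$. Fix $K$ so large that $\liminf\Pr[G_j]>0$.

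The event that $G_j$ occurs infinitely often has positive probability. It is invariant under finite permutations of the i.i.d. vectors $(X_{a,i})_{a\in\mathcal A}$. By the Hewitt–Savage law it has probability one.

Fix $b\ne c$, define $\tau$ as in Lemma 1, and put $V=\min(\hat d_b,\hat d_c)$. At each $l$ choose, using the past only, a tuple $w(l)\in\{b,c\}$ that attains this minimum and is not the leader. Then $\Delta V(l)\le\hat d_{w(l)}(l+1)-\hat d_{w(l)}(l)$, and the right side vanishes unless the play is stray.

Sum the right side over $\tau\le l<\sigma(Kj)$ and split it according to (8). The martingale part has second moment at most $ES(Kj)/j^2\le Cj^{-3/2}$. By the Markov and Chebyshev inequalities, (10), and the Borel–Cantelli lemma, almost surely for all large $j$:

- the martingale part is at most $j^{-2/3}$;
- $S(Kj)\le j^{2/3}$;
- $|\bar X_{a,i}-d_a|\le j^{-1/3}$ for all $a$ and all $i\ge j$.

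The remaining part of the sum is then at most $j^{-2/3}$. So for all large $j$, and every pair with $\tau\le\sigma(Kj)<\infty$,

$$V(\sigma(Kj))-V(\tau)\le2j^{-2/3}. \tag{11}$$

Suppose now that the leader changes infinitely often. At least two tuples lead infinitely often, so every $\sigma(Kj)$ is finite. By (7), all such tuples have the same reward probability $d$.

Any other tuple has count at most $O(1)+j^{2/3}$ at $\sigma(Kj)$, because all but finitely many of its plays are stray. Thus, for large $j$, the two tuples $b,c$ with counts at least $Kj$ at $\sigma(Kj)$ have $d_b=d_c=d$.

One of them has count exactly $j$ at $\tau$. On $G_j$ it follows that $V(\tau)\le d-2/\sqrt j$, while $V(\sigma(Kj))\ge d-1/\sqrt j$. This contradicts (11) for large $j$. ∎

**Lemma 3:** Let $\mathcal E$ be the event that a nonoptimal tuple leads infinitely often. Almost surely on $\mathcal E$,

$$Z_m(\infty)<\infty\quad\text{and}\quad R_m(\infty)\le d'Z_m(\infty)\qquad\text{for all }m\in M. \tag{12}$$

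Moreover, $\Pr[\mathcal E]\le\exp(-\kappa_0\pi_M(0)/(N\lambda))$.

*Proof:* On $\mathcal E$, (7) gives $\lim\hat d_m\le d'<d^*$, which implies (12). Put $\theta=\theta(d',d^*)<0$. By (2),

$$\exp\Big(\theta\sum_{m\in M}[R_m(k)-d'Z_m(k)]\Big)\prod_{l<k}(1-\kappa_0\pi_M(l))^{-1}$$

is a martingale with mean one. Also,

$$\sum_l\pi_M(l)\ge\pi_M(0)\sum_l(1-\lambda)^{Nl}\ge\frac{\pi_M(0)}{N\lambda}.$$

On $\mathcal E$, the lower limit of the martingale is thus at least $\exp(\kappa_0\pi_M(0)/(N\lambda))$. Fatou's lemma gives the bound. ∎

By Lemma 2, $\Pr[\mathcal E]=W(\lambda)$. If reward probabilities 0 or 1 are allowed, the proof of Lemma 3 still applies with any small $\theta<0$ and with $1-d^*e^{\theta(1-d')}-(1-d^*)e^{-\theta d'}>0$ in place of $\kappa_0$.

We need two more facts. The first is the entropy inequality: for every real vector $g$,

$$\mathrm{KL}(\nu\|\mu)\ge\langle g,\nu\rangle-\ln\langle e^g,\mu\rangle. \tag{13}$$

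For the second, note that a run of the algorithm defines a random path $(u^\lambda,\nu^\lambda)$. With $k=\lfloor t/\lambda\rfloor$, put $u^\lambda(t)=e_{H(k)}$ and $\nu^\lambda(t)=e_{(a(k),B(k))}$. Summing (3) and applying Gronwall's inequality gives, for any path $(u,\nu)$,

$$\sup_{t\le T}|p(\lfloor t/\lambda\rfloor)-q(t)|\le C_T\Big(\lambda+\sup_{t\le T}\Big|\int_0^t(u^\lambda-u)\Big|\Big). \tag{14}$$

Also $q^n_i(t)\ge e^{-t}p^n_i(0)$, so $\ln\mu$ is bounded and Lipschitz on $[0,T]$.

**Lemma 4:** $\limsup_{\lambda\to0}\lambda\ln W(\lambda)\le-I$.

*Proof:* Give the set of paths the topology of locally uniform convergence of their integrals. It is compact by the Arzelà–Ascoli theorem. Hence so is the closed subset $F_L$ on which $z_m(\infty)\le L$ for all $m\in M$.

Fix $I'<I$. We claim that each path in $F_L$ has a neighborhood that contains $(u^\lambda,\nu^\lambda)$ with probability at most $e^{-I'/\lambda}$ for small λ.

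Suppose first that the path is not admissible. Then there are tuples $a,c$ and a compact interval on which $s_az_c<s_cz_a$ and over which $\int u_a>0$. For any run close enough to the path, and small λ, the tuple $a$ never leads during this interval. But closeness also forces $\int u_a^\lambda>0$ there. So a small neighborhood has probability zero.

If the path is admissible, it is misleading, and $J>I'$. There are then a finite $T$ and a step function $g$ with

$$\int_0^T\big(\langle g,\nu\rangle-\ln\langle e^g,\mu\rangle\big)\,dt>I'.$$

Indeed, the bounded function $g=\ln((\nu+\varepsilon)/\mu)$ works for large $T$ and small $\varepsilon$, and it can be approximated boundedly almost everywhere by step functions. The variable

$$\prod_{k<T/\lambda}\frac{\exp g_{a(k)B(k)}(\lambda k)}{E[\exp g_{a(k)B(k)}(\lambda k)\mid\mathcal F_k]}$$

has mean one. By (14), it exceeds $e^{I'/\lambda}$ on a small neighborhood of the path when λ is small. Markov's inequality proves the claim.

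A finite covering now gives $\Pr[(u^\lambda,\nu^\lambda)\in F_L]\le Ce^{-I'/\lambda}$ for small λ. If $\mathcal E$ occurs and the run is outside $F_L$, then (12) gives $\bar X_{m,i}\le d'$ for some $m\in M$ and $i>L/\lambda$. By the Chernoff bound, this has probability at most $Ce^{-L\,\mathrm{kl}(d',d^*)/\lambda}$. Take $L$ large, and then let $I'\uparrow I$. ∎

The next lemma replaces an infinite path by a finite one that ends close to a wrong tuple.

**Lemma 5:** Let a misleading path have cost $J<\infty$. Then $s_m(\infty)\le d'z_m(\infty)$ for all $m\in M$. Moreover, for each $\eta>0$ there are $b\notin M$, $T<\infty$ and an admissible path on $[0,T]$, of cost less than $J+\eta$, such that

$$b\text{ is on top at }T,\qquad s_a(T)\le d_bz_a(T)\ \text{ for all }a,\qquad q^n_{b_n}(T)>1-\eta\ \text{ for all }n. \tag{15}$$

*Proof:* Write $y_a=s_a/z_a$ and $\rho_a=\dot s_a/\dot z_a$ where these are defined. The chain rule for relative entropy reads

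$$\mathrm{KL}(\nu\|\mu)=\mathrm{KL}\big((\dot z_a)\|(\mu_a)\big)+\sum_a\dot z_a\,\mathrm{kl}(\rho_a,d_a). \tag{16}$$

*Step 1: Behavior at infinity.* Let $\mathcal S=\{a:z_a(\infty)=\infty\}$. This set is disjoint from $M$.

Taking $g=-1$ on $a$ and $g=0$ elsewhere in (13) gives $\mathrm{KL}(\nu\|\mu)\ge\mu_a/2-\dot z_a$. For $a\notin\mathcal S$, the Lipschitz function $\mu_a$ is therefore integrable, and so $\mu_a(t)\to0$.

By (16) and Pinsker's inequality, $\int\dot z_a(\rho_a-d_a)^2<\infty$. The Cauchy–Schwarz inequality, applied on the tail of this integral, gives

$$s_a-d_az_a=o(\sqrt{z_a})\quad\text{as }t\to\infty,\qquad a\in\mathcal S. \tag{17}$$

Thus $y_a$ converges whenever $z_a\not\equiv0$, and its limit is $d_a$ if $a\in\mathcal S$.

Choose $b$ with $\int_i^{i+1}u_b\ge1/|\mathcal A|$ for infinitely many integers $i$. In each such interval, call the last time at which $b$ is on top a *good time*. At a good time, $q^n_{b_n}\ge\gamma_0:=1/(e|\mathcal A|)$ for all $n$.

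Hence $\mu_b\not\to0$, so $b\in\mathcal S$ and $d:=d_b\le d'$. Since $b$ is on top at good times, $\lim y_a\le d$ whenever $z_a\not\equiv0$. This proves the first assertion.

*Step 2: Lowering the estimates.* Keep $u$ and $z$, and replace $s_a$ by

$$\tilde s_a=\min\{s_a,\ \max(dz_a,(1-\varepsilon)s_a)\}.$$

This applies one nondecreasing function to all the $y_a$, so tuples on top stay on top. For all large $t$, we have $\tilde s_a\le dz_a$ for every $a$.

Almost everywhere, the new reward frequency $\tilde\rho_a$ equals

- $\rho_a$ where $y_a\le d$;
- $d$ where $d<y_a\le d/(1-\varepsilon)$;
- $(1-\varepsilon)\rho_a$ on $E_\varepsilon=\{y_a>d/(1-\varepsilon)\}$.

So the result is an admissible path, and $\tilde\rho_a\to\rho_a$ almost everywhere along a sequence $\varepsilon\to0$.

We check that its cost tends to $J$, treating each term of the sum in (16) separately. The function $\mathrm{kl}(\cdot,d_a)$ is bounded. Dominated convergence therefore applies if $a\notin\mathcal S$. It also applies if $a\in\mathcal S$ and $d_a<d$, since then only a fixed bounded interval is affected.

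If $a\in\mathcal S$ and $d_a=d$, then

$$\mathrm{kl}(\tilde\rho_a,d)\le C(\rho_a-d)^2+C\varepsilon^2\mathbf 1_{E_\varepsilon}.$$

On $E_\varepsilon$ we have $s_a-dz_a\ge\varepsilon dz_a$. By (17), $\sup_{E_\varepsilon}z_a=o(\varepsilon^{-2})$, and so $\varepsilon^2\int_{E_\varepsilon}\dot z_a\to0$. Generalized dominated convergence applies. Fix $\varepsilon$ so that the new cost is less than $J+\eta/2$, and drop the tildes. Relation (17) remains valid, because the cost is finite.

*Step 3: Moving to $b$.* Fix $L$ with $e^{-L}<\eta$. Stop the path at a large good time $T_0$. On $[T_0,T_0+L]$ put $u=e_b$. For $a\in\mathcal S$ put $\dot z_a=\mu_a/\sum_{c\in\mathcal S}\mu_c$ and $\rho_a=y_a(T_0)$. For $a\notin\mathcal S$ put $\dot z_a=0$.

All estimates stay constant. Hence the path is admissible and (15) holds at $T=T_0+L$.

On the added interval, $q^n_i(t)\le q^n_i(T_0)/\gamma_0$ for all $n$ and $i$. Thus $\mu_a(t)\le\gamma_0^{-N}\mu_a(T_0)$, which tends to zero for $a\notin\mathcal S$ as $T_0\to\infty$. By (16), the added cost per unit time is at most

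$$-\ln\sum_{c\in\mathcal S}\mu_c(t)+\max_{a\in\mathcal S}\mathrm{kl}(y_a(T_0),d_a).$$

This tends to zero uniformly. A large $T_0$ completes the proof. ∎

**Lemma 6:** $\liminf_{\lambda\to0}\lambda\ln W(\lambda)\ge-I$.

*Proof:* Take a misleading path with finite cost $J$, and let $\eta<1/(4N)$. Consider the path on $[0,T]$ given by Lemma 5. Several tuples may be on top together, so we first perturb the path to make its leaders strict.

*Step 1: Interior estimates.* Replace each $s_a$ by $(1-\varepsilon)s_a+\varepsilon d_bz_a$. This preserves admissibility and (15). For small $\varepsilon$ the cost stays below $J+\eta$. All the defined $y_a$ now lie in $[\varepsilon_0,1-\varepsilon_0]$, where $\varepsilon_0=\varepsilon\min(d_b,1-d_b)$.

*Step 2: One leader at a time.* Let $\zeta>0$ be small. There is a step function $h:[0,T]\to\mathcal A$ such that $h(t)$ is on top outside a set of measure less than $\zeta$, and

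$$\sup_{t\le T}\Big|\int_0^t(e_h-u)\Big|<\zeta.$$

To construct it, cut $[0,T]$ into short intervals and subdivide each according to the set of tuples on top. Split each resulting measurable piece $E$ into parts of measures $\int_Eu_a$, and assign the value $a$ to the corresponding part. Then approximate this measurable function in measure by a step function.

Let $h_1,\dots,h_\ell$ be the successive values of $h$. Regard $\{T\}$ as a last interval, with $h_{\ell+1}=b$.

*Step 3: Strict leaders.* Just before the $i$th interval, insert a time interval of length $|\mathcal A|\,\xi\,\varepsilon_0^{-i}$. On it, let the play frequencies be uniform on $\{(h_i,1)\}\cup\{(c,0):c\ne h_i\}$. Choose $\xi>0$ so that the total inserted time is less than $\zeta$.

Call the resulting frequencies $\nu'$, defined on $[0,T']$, and their estimates $y'$. Let $t^\flat$ be $t$ minus the time inserted before $t$.

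After the $i$th insertion, that insertion accounts for more than a fraction $1-\varepsilon_0$ of the inserted plays of each tuple. The inserted plays therefore have reward frequency above $1-\varepsilon_0$ for $h_i$, and below $\varepsilon_0$ for every other tuple.

So, on the $i$th interval, the insertions strictly raise the estimate of $h_i$ and strictly lower all other estimates. If an estimate was undefined, it is now above $1-\varepsilon_0$ for $h_i$ and below $\varepsilon_0$ for any other tuple. Wherever $h_i$ was on top, it is now the unique maximizer of $y'$. By (15), we may also choose $x$ with

$$\max_{c\ne b}y'_c(T')<x<\min(y'_b(T'),d_b).$$

*Step 4: Change of measure.* Put $K=\lfloor T'/\lambda\rfloor$. Under a new law $Q$, let the pairs $(a(k),B(k))$, $k<K$, be independent with laws $\nu^k=\lambda^{-1}\int_{\lambda k}^{\lambda(k+1)}\nu'$. Leaders and action probabilities remain the same functions of the history.

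By the law of large numbers, the estimates at instant $\lfloor t/\lambda\rfloor$ converge in $Q$-probability to $y'(t)$ for each $t\in(0,T']$. By Step 3 and Fubini's theorem, with $Q$-probability tending to one, $H(\lfloor t/\lambda\rfloor)=h(t^\flat)$ outside a set of measure $3\zeta$. Then (14) gives

$$|p(k)-q((\lambda k)^\flat)|\le C\zeta\qquad(k\le K),$$

where $C$ depends on $T$ and the model but not on $\zeta$. On this event, if $P$ denotes the true law of the first $K$ plays,

$$\lambda\ln\frac{dQ}{dP}\le\lambda\sum_{k<K}\ln\frac{\nu^k_{a(k)B(k)}}{\mu_{a(k)B(k)}((\lambda k)^\flat)}+C\zeta.$$

Under $Q$, the summands are independent and have bounded variances, since $v\ln^2v$ is bounded on $(0,1]$. By convexity of relative entropy, the mean of the scaled sum is at most

$$\int_0^{T'}\mathrm{KL}(\nu'(t)\|\mu(t^\flat))\,dt+O(\lambda)\le J+\eta+C\zeta+O(\lambda).$$

By Chebyshev's inequality, for small $\zeta$ and then small λ, the following event has $P$-probability at least $\frac12e^{-(J+\eta+C\zeta)/\lambda}$:

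$$\max_{c\ne b}\hat d_c(K)<x<\hat d_b(K),\qquad p^n_{b_n}(K)>1-2\eta\ \text{ for all }n.$$

*Step 5: Absorption.* From such a state, suppose that only $b$ is played and that every running mean of its new payoffs is at least $x$. Then $b$ leads forever.

Since $x<d_b$, the condition on the payoffs has a positive probability $\gamma_1$ independent of λ. The whole event has conditional probability at least

$$\gamma_1\prod_{k\ge0}\big(1-2N\eta(1-\lambda)^k\big)\ge\gamma_1e^{-4N\eta/\lambda}.$$

Thus $\liminf\lambda\ln W\ge-(J+\eta+C\zeta+4N\eta)$. Let $\zeta\to0$, then $\eta\to0$, and take the infimum over misleading paths. ∎

**Lemma 7:**

1. Let $M\subseteq\mathcal U\subseteq\mathcal A$, and let $u$ be any measurable probability vector supported on $\mathcal U$. Put $\psi=\sum_{a\in\mathcal U}\kappa(d',d_a)\mu_a$. Then $I\le-\int_0^\infty\ln(1-\psi)$.

2. Let a misleading path have cost $J<\infty$. For $a$ in any set $\mathcal U$, take $x_a\in(0,1)$ and $T_a\in[0,\infty]$, with $T_a=\infty$ allowed only for $a\in M$. Suppose that $(x_a-d_a)(s_a(T_a)-x_az_a(T_a))\ge0$ for each such $a$. Then

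$$J\ge\sum_{a\in\mathcal U}\kappa(x_a,d_a)\int_0^{T_a}\mu_a.$$

*Proof:* For part 1, put $g_{a\beta}=\theta(d',d_a)(\beta-d')$ for $a\in\mathcal U$, and $g_{a\beta}=0$ otherwise. By (2), $\nu=\mu e^g/(1-\psi)$ is a probability vector.

Every tuple in $\mathcal U$ has estimate $d'$ at all positive times, and every other tuple has estimate $d_a\le d'$. So the path is admissible. Since $\langle g,\nu\rangle=0$, its cost is the stated integral. If this is finite, then $\mu_m$ is integrable for each $m\in M$. As $1-\psi$ is bounded away from zero, $\dot z_m$ is integrable too, and the path is misleading.

For part 2, apply (13) with $g_{a\beta}(t)=\theta(x_a,d_a)(\beta-x_a)$ when $a\in\mathcal U$ and $t\le T_a$, and with $g_{a\beta}(t)=0$ otherwise. By hypothesis, $\int\langle g,\nu\rangle\ge0$. Now use (2) and $-\ln(1-v)\ge v$. ∎

**Proof of Theorem 1:** Part 1 follows from Lemma 2 and (3). Lemmas 4 and 6 give the limit in (5), and Lemma 3 gives the lower bound on $I$.

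For finiteness, choose $b$ with $d_b=d'$. Apply Lemma 7 with $\mathcal U=M\cup\{b\}$ and $u=e_b$. Then $\psi\le\kappa_0\min(1,|M|e^{-t})$, so $I<\infty$.

Finally, for each $\varepsilon\in(0,I)$ and all small λ,

$$e^{-(I+\varepsilon)/\lambda}<W(\lambda)<e^{-(I-\varepsilon)/\lambda}.$$

Hence $I-\varepsilon\le\lambda^*(\delta)\ln(1/\delta)\le I+\varepsilon$ for all small $\delta$. This proves part 3. ∎

**Proof of Theorem 2:** The lower bound is contained in (5). Let $m$ be optimal, choose $b$ with $d_b=d'$, and number the automata so that $b_1\ne m_1$.

For $1\le i<r$, define $c^i$ by $c^i_1=b_1$ and $c^i_n=b_n+i\pmod r$ for $n\ge2$. Put

$$\varphi(t)=\min\Big\{(N-1)t,\ \frac{t+\ln(1/\kappa_0)}r\Big\},\qquad v(t)=\frac1r\,e^{-\varphi(t)/(N-1)}.$$

Since $0\le\dot\varphi\le N-1$, we have $0\le v+\dot v\le1/r$. Set $u_{c^i}=v+\dot v$ for each $i$, and give the remaining weight to $b$.

Then $q^1_{m_1}=e^{-t}/r$. For $n\ge2$, every action other than $b_n$ has probability $v$, and

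$$v\le q^n_{b_n}=1-(r-1)v\le\frac1r\,e^{(r-1)\varphi/(N-1)}.$$

Consequently,

$$\mu_{c^i}\le r^{1-N}e^{-\varphi},\qquad\kappa_0\mu_m\le r^{-N}\kappa_0e^{-t+(r-1)\varphi}\le r^{-N}e^{-\varphi}.$$

Apply Lemma 7 with $\mathcal U=\{m,b,c^1,\dots,c^{r-1}\}$. The tuple $b$ contributes nothing to $\psi$, so $\psi\le A_rr^{-N}e^{-\varphi}$. Using $-\ln(1-\psi)\le\psi/(1-\psi)$, we obtain

$$I\le\frac{A_r}{r^N-A_r}\int_0^\infty e^{-\varphi}\le\frac{A_r}{r^N-A_r}\Big(\frac1{N-1}+r\kappa_0^{1/r}\Big).\qquad∎$$

**Proof of Theorem 3:** Constants now depend only on $d_+$ and $d_-$. Since $0<I<\infty$ for each $N$, we may assume $N\ge4$. By (1), $\kappa_0\le\mathrm{kl}(d',d^*)\le C/N^2$, so Theorem 2 gives the upper bound.

For the lower bound, take any misleading path with cost $J<\infty$. Let $x$ be the reward probability of the tuples with $|a|=3$. Pinsker's inequality implies $\kappa(y,d)\ge(y-d)^2/2$ for all $y,d$. Also $\mu_a(t)\ge2^{-N}e^{-Nt}$.

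*Case 1: At some $t\in[1/N,1]$, every $c$ with $|c|=2$ has $s_c(t)\le xz_c(t)$.* Applying Lemma 7 to these tuples gives

$$J\ge\binom N2\frac1{CN^2}\int_0^{1/N}2^{-N}e^{-Nt}\,dt\ge\frac1{CN2^N}.$$

*Case 2: There is no such $t$.* Then every tuple $a$ that is on top at a time $t\in[1/N,1]$ has $s_a(t)\ge xz_a(t)$.

Apply Lemma 7 to each $a$ with $|a|\ge4$ that is on top somewhere in $[1/N,1]$, taking $x_a=x$ and $T_a$ equal to the last such time. Include the optimum $m$ with $x_m=d'$ and $T_m=\infty$, as Lemma 5 permits.

Put $w_a=(|a|+1)^2/(N+1)^2$. For $|a|\ge4$ we have $\kappa(x,d_a)\ge w_a/C$. For $|a|\le3$ and $t\le1$ we have $\mu_a\le(2e)^3\mu_m$, and hence $\kappa_0\mu_m\ge w_a\mu_a/C$. Since $u$ is supported on tuples that are on top,

$$J\ge\frac1C\int_{1/N}^1\sum_au_aw_a\mu_a\,dt. \tag{18}$$

Let $\omega=N^{-1}\ln(N+1)$. Concavity of the logarithm gives $\ln w_a\ge-2\omega(N-|a|)$. Write $q_n=q^n_{m_n}$ and $v_n=\sum_{a:a_n=m_n}u_a=q_n+\dot q_n$. With

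$$\Phi(q)=\mathrm{kl}(q,\tfrac12)-2\omega(q-\tfrac12),$$

we obtain

$$\begin{aligned}\sum_au_a\ln(w_a\mu_a)&\ge\sum_n\big[v_n\ln q_n+(1-v_n)\ln(1-q_n)-2\omega v_n\big]\\&=-N\ln2-\ln(N+1)+\sum_n\Big[\Phi(q_n)+\frac d{dt}\Phi(q_n)\Big].\end{aligned}$$

By Pinsker's inequality, $\Phi\ge-\omega^2/2$. Since $|q_n(1/N)-\frac12|\le1/(2N)$, we also have $\Phi(q_n(1/N))\le N^{-2}+\omega/N$. The integral of the last sum over $[1/N,1]$ is therefore at least

$$-N\omega^2-N^{-1}-\omega\ge-C.$$

Apply Jensen's inequality to (18), with the probability measure $u_a(t)\,dt/(1-1/N)$ on $\mathcal A\times[1/N,1]$. This gives $J\ge1/(CN2^N)$ in Case 2 as well. Taking the infimum over misleading paths completes the proof. ∎
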